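# The Convergence of TD(λ) and 𝒬-learning for General State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dayan (1992) noted that representations such as kd-trees and CMACs need convergence proofs of their own. This paper gives such proofs for arbitrary standard Borel state spaces, with bounded payoffs and finitely many actions. No continuity or mixing is assumed.

On a tree that is refined as it is visited, on-line TD(λ) with λ < 1 and one-step 𝒬-learning have time-averaged error tending to zero with probability one, in discounted and in absorbing problems. The values are clipped, exploration is persistent, and the trajectory must not spend a fixed fraction of its time in sets that shrink to nothing. This last condition is automatic for repeated sequences whose lengths have a common integrable tail bound. In that case, with learning rates 1/k, the estimates themselves converge and the value of the greedy policy tends to the optimum.

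For discounted prediction there is an exact answer. Clipped linear TD(λ), using a multi-resolution CMAC and a table of past errors, converges in time average for all bounded rewards on every chain on which any method does.

**Keywords.** Reinforcement learning, temporal differences, kd-trees, CMACs, universal consistency

## 1. Introduction

A system that learns in a continuous world may never meet the same state twice, and so it has to generalize. For supervised learning from independent examples, Stone (1977) showed that this needs no smoothness assumption: simple local averages converge to the right function whatever it is. The corresponding question for temporal difference (TD) methods has three further difficulties. The targets contain the learner's own estimates, the states are dependent, and in control the estimates decide which states will be seen.

Sutton (1988) and Dayan (1992) proved that TD(0) and TD(λ), respectively, converge in the mean on finite absorbing chains. Dayan left two matters open. One was convergence of TD(λ) with probability one. The other was convergence for representations such as kd-trees and CMACs. For finite chains the first was settled by Dayan and Sejnowski (1994) and Jaakkola, Jordan and Singh (1994), alongside the theorems for 𝒬-learning of Watkins and Dayan (1992) and Tsitsiklis (1994). Fixed, finite sets of features are also well understood (Tsitsiklis & Van Roy, 1997; Tadić, 2001; Wang & Zhang, 2024), but their limit is generally only an approximation.

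Guarantees of reaching the correct values in continuous spaces have rested on regularity. Ormoneit and Sen (2002), Szepesvári and Smart (2004), Shah and Xie (2018) and Sinclair, Banerjee and Yu (2019) assume continuity or Lipschitz conditions. Kara, Saldi and Yüksel (2023) reduce this to weak continuity, and prove near optimality of discounted 𝒬-learning with a fine fixed quantizer and ergodic exploration. Berthier, Kobeissi and Bach (2022) need no smoothness for regularized kernel TD(0), but treat discounted prediction from independent or geometrically mixing samples.

This paper replaces such assumptions by a condition on the trajectory alone, and finds the weakest one possible in the discounted case. Payoffs are bounded and estimates are clipped to their known range throughout.

- **Theorem K** treats TD(λ) and 𝒬-learning on a growing tree. Both the splits and the exploring behavior may depend on the estimates. The error tends to zero in time average under a condition called (H).
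- **Theorem S** treats repeated absorbing sequences with an integrable bound on their lengths. Here (H) always holds, and with learning rates 1/k no time averaging is needed.
- **Theorem C** treats linear TD(λ) with a CMAC and a table of past errors. With discounting it needs only a weaker condition, (H′).
- **Theorem N** shows that when (H′) fails in a discounted problem, no method works for all rewards.

Several ideas are borrowed. Condition (H), and the aim of learning whenever any method can, come from Hanneke's (2021) work on supervised learning. Condition (H′) is the form that Blanchard, Hanneke and Jaillet (2023) gave to Hanneke's second condition. Blanchard (2022) and Blanchard and Jaillet (2023) construct supervised rules that succeed under it. Limiting the influence of each observation is the device of Stone (1977) and Blanchard (2022). Splitting cells by their visit counts, with inherited values, follows Sinclair et al. (2019). The stability of averaging representations was studied by Gordon (1995), and trapping estimates between monotone iterates follows Tsitsiklis (1994). Schapire and Warmuth (1996) analyzed TD methods on individual trajectories. The contribution here is to show that bootstrapping succeeds under conditions as weak as those for supervised learning.

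The next section treats trees. Section 3 treats distributed representations and proves the converse.

## 2. Growing trees

### 2.1. The convergence theorem

Consider a controlled process defined by:

| | |
|---|---|
| $\mathcal S$ | a standard Borel space of states |
| $\mathcal A$ | a finite set of actions |
| $P(\cdot\mid s,a)$ | a measurable kernel giving the law of a triple $(r,\gamma,s')$ |

Here $r$ is a payoff, $\gamma$ is a continuation factor and $s'$ is the next state, with $r,\gamma\ge0$ and $r+\gamma\le1$. The total payoff $r_1+\gamma_1r_2+\gamma_1\gamma_2r_3+\cdots$ therefore lies in $[0,1]$.

In the absorbing problems of Sutton and Dayan, ordinary steps have $r=0$ and $\gamma=1$. An absorbing step has $\gamma=0$, pays the terminal value $r=z\in[0,1]$, and leads to a fresh start. A discounted problem with bounded rewards has constant $\gamma<1$ and, after rescaling, $0\le r\le1-\gamma$. Prediction is the case of one action.

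Assume throughout that $\gamma_1\cdots\gamma_k\to0$ with probability one, from every starting state and action and under every stationary policy. Define

$$(Bq)(s,a)=\mathbb E\big[r+\gamma\max_b q(s',b)\,\big|\,s,a\big].$$

Then $B^k0$ increases, $B^k1$ decreases, and the optimal action values $\mathcal Q^*$ lie between them. Moreover,

$$B^k1-B^k0\to0\quad\text{pointwise}. \tag{1}$$

Indeed, the difference is at most $h_k$, where $h_0=1$ and $h_{k+1}(s,a)=\mathbb E[\gamma\max_bh_k(s',b)\mid s,a]$. The decreasing limit $h$ is a fixed point of this recursion. Following a policy that maximizes $h$ gives $h\le\mathbb E[\gamma_1\cdots\gamma_k]\to0$.

The learner sees one trajectory. At step $t$ it is in state $s_t$, chooses $a_t$ and observes $(r_t,\gamma_t,s_{t+1})$. Write $y_t=(s_t,a_t)$, and let $\mathcal F_t$ be the history up to and including $a_t$. The behavior is *exploring* if, for some $\epsilon>0$, every action always has conditional probability at least $\epsilon$. It may otherwise depend on the past in any way.

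For a bounded sequence $b_t$, put

$$\langle b_t\rangle=\limsup_{n\to\infty}\frac1n\sum_{t\le n}|b_t|,$$

and call the sequence *null* if $\langle b_t\rangle=0$. The condition on the trajectory is:

**(H)** For every decreasing sequence of measurable sets $E_j\subset\mathcal S$ with empty intersection, $\langle 1_{E_j}(s_t)\rangle\to0$ with probability one as $j\to\infty$.

The appendix shows that (H) holds for all stationary processes, for transition laws with bounded densities, and for absorbing sequences of finite expected length. If uniformly bounded measurable functions $f_j$ converge pointwise to $f$, applying (H) to the sets $\{\sup_{i\ge j}|f_i-f|>\eta\}$ gives

$$\langle f_j(s_t)-f(s_t)\rangle\to0\quad\text{with probability one}. \tag{2}$$

The representation is a partition of $\mathcal S\times\mathcal A$ into *leaves*, initially the sets $\mathcal S\times\{a\}$. Each leaf holds a value in $[0,1]$, a trace and a count, the last two initially zero. At step $t$, let $C_t$ be the leaf containing $y_t$. Its count is raised by one, to $k_t$, and

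$$
\begin{aligned}
\delta_t&=r_t+\gamma_t\max_b\mathcal Q_t(s_{t+1},b)-\mathcal Q_t(y_t),\\
\zeta_t&=\lambda\gamma_{t-1}\zeta_{t-1}+\alpha_{k_t}1_{C_t},\\
\mathcal Q_{t+1}&=\operatorname{clip}_{[0,1]}(\mathcal Q_t+\delta_t\zeta_t),
\end{aligned} \tag{3}
$$

where $\alpha_k=k^{-\theta}$ and $0<\theta\le1$. The leaf $C_t$ may then be split into two measurable parts, both of which inherit its value, trace and count. The splitting rule may use anything observed so far. It must be jointly measurable and satisfy two conditions.

**(G1)** A leaf is split only if its count is at least twice the count with which it was created.

**(G2)** There is a family of bounded functions generating the σ-algebra of $\mathcal S$ such that, for each member, its oscillation over the states of $C_t$ is null with probability one.

On the unit cube, (G2) holds if the diameter of $C_t$ tends to zero. For example, take a kd-tree that splits whenever (G1) permits and, at every second level, bisects the longest side. The other cuts may be chosen by any heuristic. Every standard Borel space embeds measurably in the unit interval, so an admissible rule always exists.

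**Theorem K** *Let $0\le\lambda<1$ if there is one action, and $\lambda=0$ otherwise. Suppose that the behavior is exploring and that (G1), (G2) and (H) hold. Then, with probability one,*

$$\frac1n\sum_{t\le n}\max_a|\mathcal Q_t(s_t,a)-\mathcal Q^*(s_t,a)|\to0,$$

*and the fraction of steps at which some greedy action is suboptimal tends to zero.*

The proof first studies the tree by itself, then the traces, and finally the bootstrapping. Below, "the strong law" means the strong law for bounded martingale differences.

### 2.2. Averaging along a branch

The *predecessors* of step $t$ are the earlier steps $u_1<\dots<u_k$ whose leaves contained $y_t$. Thus $k=k_t-1$, and $u_i$ has count $i$. Define

$$w_{ik}=\alpha_i\prod_{l=i+1}^k(1-\alpha_l),\qquad (Wb)_t=\sum_{i\le k}w_{ik}b_{u_i}.$$

For $k\ge1$ these weights sum to one. They are nondecreasing in $i$, because

$$w_{i+1,k}/w_{ik}=i^\theta/((i+1)^\theta-1)\ge1.$$

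In particular $w_{ik}\le\alpha_k$.

Different steps with the same count have disjoint leaves. By (G1), a branch undergoes at most $1+\log_2(l/i)$ splits between its visits with counts $i$ and $l$. Hence

$$\text{a step with count }i\text{ is a predecessor of at most }2l/i\text{ steps with count }l. \tag{4}$$

So at most $2l|\mathcal A|$ steps have count $l$. It follows that $k_t\to\infty$ and $\|\mathcal Q_{t+1}-\mathcal Q_t\|_\infty\to0$.

**Lemma 1** *If $|b_t|\le1$, then $\langle (Wb)_t\rangle\le1/R+4R^2\langle b_t\rangle$ for every integer $R\ge2$. In particular, $W$ preserves null sequences.*

*Proof.* By monotonicity, the predecessors with $i\le k/R$ have total weight at most $1/R$. For the remaining terms, fix a step with count $i$. For $i\le k<Ri$, it is a predecessor of at most $4R$ steps with count $k+1$, by (4). Its total weight in all of these is at most

$$4R\sum_{i\le k<Ri}\alpha_i(1-\alpha_{Ri})^{k-i}\le4R\,\alpha_i/\alpha_{Ri}\le4R^2.$$

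Summing over the steps up to $n$ gives the result. ∎

**Lemma 2** *Under (H), for each bounded measurable $f$ on $\mathcal S$, the sequence*

$$D_t(f)=\sum_{i\le k}w_{ik}|f(s_{u_i})-f(s_t)|$$

*is null with probability one.*

*Proof.* The functions with this property form a vector space containing the constants. It is closed under products, since $D_t(fg)\le\|f\|_\infty D_t(g)+\|g\|_\infty D_t(f)$.

It contains each $g$ in (G2). This is because $|g(s_{u_i})-g(s_t)|$ is at most the oscillation of $g$ over $C_{u_i}$, so that lemma 1 applies.

It is also closed under bounded pointwise limits. If $f_j\to f$ and $b_t=|f-f_j|(s_t)$, then

$$D_t(f)\le D_t(f_j)+(Wb)_t+b_t.$$

By (2) and lemma 1, $\langle D_t(f)\rangle$ is arbitrarily small. The functional monotone class theorem completes the proof. ∎

For a bounded sequence $b_t$, define its forward sum

$$\bar b_t=\sum_{j\ge0}\lambda^j\gamma_t\cdots\gamma_{t+j-1}\,b_{t+j}=b_t+\lambda\gamma_t\bar b_{t+1}.$$

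If $b_t$ is null, so is $\bar b_t$. For a pair $y$, let $u_1(y)<u_2(y)<\cdots$ be the steps whose leaves contain $y$.

**Lemma 3** *Let $\xi_t$ be $\mathcal F_{t+1}$-measurable, with $|\xi_t|\le1$ and $\mathbb E[\xi_t\mid\mathcal F_t]=0$. With probability one there are numbers $\varepsilon_k\to0$ such that*

$$\Big|\sum_{i\le k}w_{ik}\bar\xi_{u_i(y)}\Big|\le\varepsilon_k$$

*for all $y$ and $k$ for which $u_k(y)$ exists.*

*Proof.* Fix $k$. Specify a branch by a root and a string of $\lfloor1+\log_2k\rfloor$ choices of child. There are at most $2k|\mathcal A|$ branches, and the first $k$ visits for any $y$ are the first $k$ visits along one of them.

For a fixed branch, the visit times $u_i$ are stopping times. So for each lag $j$, the variables $\gamma_{u_i}\cdots\gamma_{u_i+j-1}\xi_{u_i+j}$, taken as zero when $u_i=\infty$, are martingale differences in $i$ bounded by one. Let $Z_j$ be their sum with weights $w_{ik}$. Since $\sum_iw_{ik}^2\le\alpha_k$, Hoeffding's lemma gives

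$$\mathbb E\,e^{cZ_j}\le e^{c^2\alpha_k/2}\quad\text{for all real }c.$$

By convexity the same bound holds for $Z=(1-\lambda)\sum_j\lambda^jZ_j$, which is $1-\lambda$ times the sum in the statement. Therefore

$$\Pr(|Z|>k^{-\theta/4})\le2\exp(-k^{\theta/2}/2).$$

This is summable over branches and over $k$, so the Borel–Cantelli lemma applies. ∎

The bound is uniform over branches. Thus neither the behavior nor the splitting rule can keep selecting leaves in which the noise has been favorable.

### 2.3. Traces and clipping

Any trace of the form $\zeta_t=\lambda\gamma_{t-1}\zeta_{t-1}+c_t$ satisfies

$$\delta_t\zeta_t+p_{t+1}=p_t+\bar\delta_tc_t,\qquad\text{where }p_t=\lambda\gamma_{t-1}\zeta_{t-1}\bar\delta_t. \tag{5}$$

This is Watkins' (1989) passage from traces to weighted multi-step estimates. The term $p_t$ is the part of the earlier updates that has yet to be delivered. Define the target

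$$G_t=\mathcal Q_t(y_t)+\bar\delta_t.$$

Since $|\delta_t|\le1$, we have $|\bar\delta_t|\le(1-\lambda)^{-1}$.

**Lemma 4** *Let $\xi_t$ be as in lemma 3. With probability one, the following hold.*

*(a) If $G_t\le v_t+\bar\xi_t$ and $v_t\ge0$ for all $t$, then $\mathcal Q_t(y_t)\le(Wv)_t+o(1)$.*

*(b) If $G_t\ge v_t+\bar\xi_t$ and $v_t\le1$ for all $t$, then $\mathcal Q_t(y_t)\ge(Wv)_t-o(1)$.*

*Proof.* Fix $y$, and write $u_i=u_i(y)$. If exactly $k$ of these steps come before $t$, then

$$|p_t(y)|\le\eta_k:=(1-\lambda)^{-1}\sum_{i\le k}\lambda^{k-i}\alpha_i,$$

and $\eta_k\to0$. For such $t$, put

$$Y_t=\mathcal Q_t(y)+p_t(y)-\sum_{i\le k}w_{ik}(v_{u_i}+\bar\xi_{u_i}).$$

For (a), first consider a step at which the value at $y$ is not clipped up to zero. By (5), $Y$ does not increase unless the step is one of the $u_i$. At $t=u_k$,

$$\mathcal Q_{t+1}(y)+p_{t+1}(y)\le(1-\alpha_k)(\mathcal Q_t(y)+p_t(y))+\alpha_k(G_t+p_t(y)),$$

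and so $Y_{t+1}\le(1-\alpha_k)Y_t+\alpha_k\eta_{k-1}$.

If instead the value is clipped up to zero, then $Y_{t+1}\le\eta_k+\varepsilon_k$, because $v\ge0$. Here $k$ counts the visits through step $t$.

Consequently $Y_t\le\rho_k$ whenever $k$ visits come before $t$, where $\rho_0=1$ and

$$\rho_k=\max\{(1-\alpha_k)\rho_{k-1}+\alpha_k\eta_{k-1},\ \eta_k+\varepsilon_k\}.$$

These numbers do not depend on $y$, and tend to zero since $\sum\alpha_k=\infty$. Taking $y=y_t$ and recalling that $k_t\to\infty$ proves (a). Part (b) is the same argument with the inequalities reversed and clipping at one. ∎

### 2.4. The proof of theorem K

We show by induction on $j$ that, with probability one,

$$\max_a(\mathcal Q_t-B^j1)_+(s_t,a)\quad\text{is null}. \tag{6}$$

This is trivial for $j=0$. Suppose it holds for $j$, and write $U=B^j1$ and $U'=BU\le U$. Define

$$
\begin{aligned}
\xi_t&=r_t+\gamma_t\max_bU(s_{t+1},b)-U'(y_t),\\
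b_t&=\|\mathcal Q_{t+1}-\mathcal Q_t\|_\infty+\max_a(\mathcal Q_{t+1}-U)_+(s_{t+1},a).
\end{aligned}
$$

Then $\xi_t$ satisfies the conditions of lemma 3, and $b_t$ is null.

If $\lambda=0$, then $G_t\le U'(y_t)+\xi_t+b_t$ directly. If there is one action, then

$$
\begin{aligned}
G_t&=r_t+\gamma_t\mathcal Q_t(y_{t+1})+\lambda\gamma_t(G_{t+1}-\mathcal Q_{t+1}(y_{t+1}))\\
&\le r_t+(1-\lambda)\gamma_tU(y_{t+1})+\lambda\gamma_tG_{t+1}+b_t\\
&\le U'(y_t)+\xi_t+b_t+\lambda\gamma_t(G_{t+1}-U'(y_{t+1})),
\end{aligned}
$$

using $U'\le U$ in the last line. In either case, iteration gives

$$G_t\le U'(y_t)+\bar b_t+\bar\xi_t.$$

Apply lemma 4(a) with $v_t=U'(y_t)+\bar b_t$. All the predecessors of $t$ took action $a_t$, so

$$\mathcal Q_t(y_t)\le U'(y_t)+D_t(U'(\cdot,a_t))+(W\bar b)_t+o(1).$$

By lemmas 1 and 2, $(\mathcal Q_t-U')_+(y_t)$ is null.

Just before $a_t$ is chosen, the conditional expectation of this quantity is at least $\epsilon\max_a(\mathcal Q_t-U')_+(s_t,a)$. The strong law therefore gives (6) for $j+1$.

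Repeat the induction with $B^j0$ in place of $B^j1$, reversing the inequalities and using lemma 4(b). It shows that $\max_a(B^j0-\mathcal Q_t)_+(s_t,a)$ is null. Hence, for every $j$,

$$\big\langle\max_a|\mathcal Q_t-\mathcal Q^*|(s_t,a)\big\rangle\le\big\langle\max_a(B^j1-B^j0)(s_t,a)\big\rangle.$$

The right side tends to zero by (1) and (2).

Finally, let $\Gamma(s)>0$ be the gap between the best action at $s$ and the best suboptimal one, with $\Gamma(s)=1$ if all actions are optimal. A suboptimal action can be greedy only if some error at $s$ is at least $\Gamma(s)/2$. The steps at which this happens and $\Gamma(s_t)\ge1/j$ have density zero. By (H), the upper density of the steps with $\Gamma(s_t)<1/j$ tends to zero as $j\to\infty$. ∎

### 2.5. Absorbing sequences

Suppose that $s_1$ has law $\mu$. Suppose also that after every step with $\gamma_t=0$, the next state is drawn afresh from $\mu$, once that step's update and split have been made. This divides the trajectory into sequences. Let $m$ denote the length of one, and assume:

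**(L)** $\sum_{k\ge0}T(k)<\infty$, where $T(k)$ is the supremum of $\Pr(m>k)$ over all policies.

For prediction this just says that $\mathbb E[m]<\infty$. Let $\nu_j$ be the sub-probability law of the $j$th state and action of a sequence when actions are chosen uniformly at random.

**Theorem S** *Assume (L). Then (H) holds for every behavior. If the other conditions of theorem K hold and $\alpha_k=1/k$, then with probability one*

$$\int|\mathcal Q_t-\mathcal Q^*|\,d\nu_j\to0\quad\text{for every }j,$$

*and the expected payoff from $\mu$ of the policy that is greedy for $\mathcal Q_t$ tends to the optimum.*

The proof is in the appendix. Thus one algorithm, $\epsilon$-greedy 𝒬-learning on a kd-tree, finds asymptotically optimal policies for all measurable absorbing problems in this class.

## 3. Distributed representations

### 3.1. A CMAC with a table of errors

Let $\phi_t=1$ if $s_t$ has not occurred before, and $\phi_t=0$ otherwise. The weaker condition counts only first visits.

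**(H′)** For every decreasing sequence of measurable sets $E_j$ with empty intersection, $\langle\phi_t1_{E_j}(s_t)\rangle\to0$ with probability one.

If states never repeat, (H′) is the same as (H). Sutton's random walk, extended to all the integers and without barriers, satisfies (H′) but not (H).

Consider prediction, and write $V^*$ for the correct values. Take countably many measurable features whose squares sum to at most one at every state. Suppose their finite linear combinations include the indicator of every set in some algebra that generates the σ-algebra of $\mathcal S$.

A multi-resolution CMAC (Albus, 1975) on $[0,1)^d$ is an example. At each resolution $2^{-j}$, $j\ge1$, use finitely many offset tilings, one of them unshifted. Scale their indicators so that the squares sum to $2^{-j}$.

The learner also keeps a look-up table $\Theta$ of the errors accumulated at each state, initially zero. The vector $\mathbf x_t$ consists of the fixed features of $s_t$, together with the *memory features*

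$$2^{-j}\operatorname{clip}_{[-1,1]}\big(2^{-j}\Theta_{t-1}(s_t)\big),\qquad j=1,2,\ldots$$

Each prediction is made once, on arrival at the state, from the weights and table then available.¹ With $\mathbf w_0=\mathbf w_1=0$ and $\Theta_0=\Theta_1=0$,

$$
\begin{aligned}
V_t&=\operatorname{clip}_{[0,1]}(\mathbf w_{t-1}\cdot\mathbf x_t),&\delta_t&=r_t+\gamma_tV_{t+1}-V_t,\\
\boldsymbol\zeta_t&=\lambda\gamma_{t-1}\boldsymbol\zeta_{t-1}+\alpha_t\mathbf x_t,&\mathbf w_{t+1}&=\mathbf w_t+\delta_t\boldsymbol\zeta_t,\\
\chi_t&=\lambda\gamma_{t-1}\chi_{t-1}+1_{\{s_t\}},&\Theta_{t+1}&=\Theta_t+\delta_t\chi_t.
\end{aligned} \tag{7}
$$

Here $0\le\lambda<1$, and $\alpha_t=t^{-\theta}$ with $0<\theta<1$.

**Theorem C** *Suppose either that (H) holds, or that (H′) holds and $\gamma\le\gamma_0$ for some $\gamma_0<1$. Then rule (7) satisfies*

$$\frac1n\sum_{t\le n}|V_t-V^*(s_t)|\to0\quad\text{with probability one}.$$

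*Under (H), the memory features may be omitted.*

The proof uses the weighted upper mean of a bounded, signed sequence:

$$\mathsf M(b_t)=\limsup_{n}\frac{\sum_{t\le n}\alpha_tb_t}{\sum_{t\le n}\alpha_t}.$$

Summation by parts gives $\mathsf M(b_t)\le\limsup n^{-1}\sum_{t\le n}b_t$. Conversely, if $b_t\ge0$ and $\mathsf M(b_t)=0$, then $b_t$ is null, since $\sum_{t\le n}\alpha_t\le n\alpha_n/(1-\theta)$.

**Lemma 5** *Let the weights and table in (7) be driven by any errors with $|\delta_t|\le1$ and $V_t+\bar\delta_t\in[0,1]$. Under (H′), for each measurable $f:\mathcal S\to[0,1]$,*

$$\mathsf M\big(\bar\delta_t(f(s_t)-V_t)\big)\le0\quad\text{with probability one}.$$

*Under (H), this also holds without the memory features.*

*Proof.* Constants in this proof depend only on $\lambda$ and $\theta$ unless stated otherwise.

*Comparison with fixed weights.* Put $\tilde{\mathbf w}_t=\sum_{u<t}\alpha_u\bar\delta_u\mathbf x_u$. By (5), $|\tilde{\mathbf w}_t-\mathbf w_{t-1}|=O(\alpha_t)$. For any square-summable $\mathbf w$, expand the increments of $|\tilde{\mathbf w}_t-\mathbf w|^2$, as in the usual analysis of on-line gradient descent (Zinkevich, 2003). This gives

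$$\sum_{t\le n}\alpha_t\bar\delta_t(\mathbf w-\mathbf w_{t-1})\cdot\mathbf x_t\le\tfrac12|\mathbf w|^2+O\Big(\sum_{t\le n}\alpha_t^2\Big).$$

Also $\bar\delta_t(\mathbf w_{t-1}\cdot\mathbf x_t-V_t)\le0$. Indeed, clipping at one forces $\bar\delta_t\le0$, and clipping at zero forces $\bar\delta_t\ge0$. Therefore, on every trajectory and for all $\mathbf w$ at once,

$$\mathsf M\big(\bar\delta_t(\mathbf w\cdot\mathbf x_t-V_t)\big)\le0. \tag{8}$$

*Approximation.* The set function $\sigma(E)=\mathbb E\langle\phi_t1_E(s_t)\rangle$ is monotone and subadditive. By (H′), it tends to zero along sets that decrease to the empty set. So the sets that can be approximated in $\sigma$ by members of the generating algebra form a σ-algebra, and hence include all measurable sets.

Given $\eta>0$, approximate $f$ by a simple function, and then approximate its level sets. This gives combinations $g$ of the fixed features, with values in $[0,1]$, for which $E=\{|f-g|>\eta\}$ has arbitrarily small $\sigma(E)$. Along a sequence of them with summable $\sigma(E)$, we have $\langle\phi_t1_E(s_t)\rangle\to0$ with probability one.

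Under (H), the same argument applies without the factor $\phi_t$. Then $\langle f(s_t)-g(s_t)\rangle$ is arbitrarily small, and (8) completes the proof in that case.

*The exceptional states.* Let $\beta=2^{-j}$ and $c_t=\operatorname{clip}_{[-1,1]}(\beta\Theta_{t-1}(s_t))$. Put

$$\tilde\Theta_t(s)=\sum_{u<t}\bar\delta_u1_{\{s_u\}}(s).$$

By (5), $\|\tilde\Theta_t-\Theta_{t-1}\|_\infty=O(1)$. Let $\Psi$ be the function with $\Psi(0)=0$ and $\Psi'(v)=\operatorname{clip}_{[-1,1]}(\beta v)$. It is nonnegative, has a $\beta$-Lipschitz derivative, and satisfies $|v|\le\Psi(v)+1/\beta$. Summing its increments gives

$$\sum_s\Psi(\tilde\Theta_{n+1}(s))\le\sum_{t\le n}\bar\delta_tc_t+O(\beta n).$$

Let $N_n$ be the number of distinct states of $E$ visited by step $n$. Grouping the visits to each of them,

$$
\begin{aligned}
\sum_{t\le n}\bar\delta_t(f-g)(s_t)&\le O(\eta n)+\sum_{s\in E}|\tilde\Theta_{n+1}(s)|\\
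&\le\sum_{t\le n}\bar\delta_tc_t+O((\eta+\beta)n)+N_n/\beta.
\end{aligned}
$$

Now $g(s_t)+c_t=\mathbf w\cdot\mathbf x_t$ for a fixed $\mathbf w$ with finite support. Combining the last inequality with (8),

$$\mathsf M\big(\bar\delta_t(f(s_t)-V_t)\big)\le O(\eta+\beta)+\langle\phi_t1_E(s_t)\rangle/\beta.$$

For each fixed $\eta$ and $\beta$, the last term can be made arbitrarily small. Letting $\eta$ and $\beta$ tend to zero along a sequence proves the lemma. ∎

### 3.2. The proof of theorem C

The quantity $G_t=V_t+\bar\delta_t$ satisfies

$$G_t=r_t+\gamma_t((1-\lambda)V_{t+1}+\lambda G_{t+1}).$$

It therefore lies in $[0,1]$, and lemma 5 applies with $f=V^*$. Define

$$e_t=V^*(s_t)-V_t,\qquad d_t=e_t-\gamma_te_{t+1},\qquad \xi_t=r_t+\gamma_tV^*(s_{t+1})-V^*(s_t).$$

Then $\delta_t=d_t+\xi_t$, and the $\xi_t$ are bounded martingale differences.

Exchanging the order of summation writes $\sum_{t\le n}e_t\bar\xi_t$ as $O(1)$ plus a sum of the $\xi_t$ with bounded $\mathcal F_t$-measurable coefficients. By the strong law it is $o(n)$. Lemma 5 now gives

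$$\mathsf M(e_t\bar d_t)\le0. \tag{9}$$

Put $q_t=e_t-\bar d_t$. Then $q_t=\gamma_t((1-\lambda)e_{t+1}+\lambda q_{t+1})$, so convexity gives

$$q_t^2\le(1-\lambda)e_{t+1}^2+\lambda q_{t+1}^2.$$

Summing, $\sum_{t\le n}q_t^2\le\sum_{t\le n}e_t^2+O(1)$. Since

$$\bar d_t^{\,2}=2e_t\bar d_t+q_t^2-e_t^2,$$

equation (9) implies $\mathsf M(\bar d_t^{\,2})=0$. Thus $\bar d_t$ is null, and so is $d_t=\bar d_t-\lambda\gamma_t\bar d_{t+1}$.

For every $k$,

$$|e_t|\le\gamma_t\cdots\gamma_{t+k-1}+\sum_{j<k}|d_{t+j}|,$$

and hence $\langle e_t\rangle\le\langle\gamma_t\cdots\gamma_{t+k-1}\rangle$. With discounting, this is at most $\gamma_0^k$.

Under (H), note that the conditional mean of the product given $\mathcal F_t$ is $(B^k1-B^k0)(s_t)$. The strong law, applied to each residue class modulo $k$, shows that the two sequences have the same upper mean. This tends to zero as $k\to\infty$, by (1) and (2). ∎

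### 3.3. Control under the weaker condition

Lemma 5 also yields the optimal action values under (H′), if each horizon has its own weights, as in De Asis, Chan, Pitis, Sutton and Graves (2020).

Assume $\gamma\le\gamma_0<1$. For each $k\ge1$ and each action $a$, run a copy of (7) with $\lambda=0$ and predictions $V_t^{k,a}$. Put $V_t^{0,a}=0$. Drive this copy with zero errors before step $k$, and thereafter with

$$\delta_t^{k,a}=1[a_t=a]\Big(r_t+\gamma_t\max_bV_{t+1}^{k-1,b}-V_t^{k,a}\Big).$$

The estimate of $\mathcal Q^*(s_t,a)$ is the finite sum

$$\sum_{k\ge1}\operatorname{clip}_{[0,\gamma_0^{k-1}]}\big(V_t^{k,a}-V_t^{k-1,a}\big). \tag{10}$$

**Corollary** *If $\gamma\le\gamma_0<1$, the behavior is exploring and (H′) holds, then for each action the error of (10) is null with probability one.*

*Proof.* We show by induction on $k$ that $e_t=(B^k0)(s_t,a)-V_t^{k,a}$ is null for every $a$. Given the claim for $k-1$, the error $\delta_t^{k,a}$ is the sum of $1[a_t=a]e_t$, a bounded martingale difference and a null sequence. Lemma 5 and the strong law give $\mathsf M(1[a_t=a]e_t^2)=0$. Exploration and the strong law then show that $e_t$ is null.

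Finally, $0\le B^k0-B^{k-1}0\le\gamma_0^{k-1}$, and these differences sum to $\mathcal Q^*$. Each term of (10) has null error, and the tail of the sum is uniformly small. ∎

### 3.4. No method can do with less

Fix a constant discount $\gamma<1$, the transition law, the starting law, and a behavior that does not depend on the rewards. A *method* is any measurable, possibly randomized rule that estimates $\mathcal Q^*(s_t,a)$ from the observations made before $r_t$ is revealed. It may know the transition law.

**Theorem N** *If (H′) fails, then for every method and every action $a$ there is a measurable reward function $r:\mathcal S\to\{0,1-\gamma\}$ for which, with positive probability, the error is not null.*

*Proof.* The argument adapts the random labeling used by Hanneke (2021). There are sets $E_j$ decreasing to the empty set, a number $\eta>0$, and an event $\Omega_0$ of positive probability on which $\langle\phi_t1_{E_j}(s_t)\rangle>\eta$ for every $j$.

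Starting from $j_1=1$ and $n_0=0$, make the following choices for $l=1,2,\ldots$ Each is allowed an exceptional event of probability $2^{-l}$.

1. Choose $n_l$ so that, on $\Omega_0$, for some $n\in(n_{l-1},n_l]$, more than $\eta n$ distinct states of $E_{j_l}$ have occurred by step $n$.
2. Choose $j_{l+1}>j_l$ so that none of the first $n_l$ states lies in $E_{j_{l+1}}$.
3. Choose a finite measurable partition of $E_{j_l}\setminus E_{j_{l+1}}$ that separates its distinct members among the first $n_l$ states.

The third choice is possible because countably many measurable sets separate the points of $\mathcal S$. Together with the complement of $E_1$, these cells form a countable partition. By the Borel–Cantelli lemma, almost surely on $\Omega_0$ there are infinitely many $n$ for which more than $\eta n$ cells have been entered by step $n$.

Give each cell the reward $0$ or $1-\gamma$ by an independent fair coin. Condition on the states, the actions and the method's own randomness. When a cell is first entered, at step $t$, the estimate does not depend on that cell's coin.

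With the other coins fixed, raising that reward increases $\mathcal Q^*(s_t,a)$ by at least $1-\gamma$. The immediate reward rises by that amount, and no future value falls. So the expected error at this step, capped at one, is at least $(1-\gamma)/4$.

By Fatou's lemma for bounded variables, the conditional expectation of the upper mean of the capped error is at least $\eta(1-\gamma)/4$, almost surely on $\Omega_0$. By Fubini's theorem, some fixed outcome of the coins gives a positive expected upper mean. ∎

For a discounted chain, theorems C and N make three statements equivalent:

- Some method converges in time average, with probability one, for all bounded rewards.
- Rule (7) does so.
- The chain satisfies (H′).

The same holds for control with rule (10), for exploring behavior that does not depend on the rewards. When states never repeat, the tree rule (3) can be added to the list.

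## 4. Conclusions

With bounded payoffs and clipped estimates, TD methods on general state spaces need no continuity or mixing. Growing trees suffice for TD(λ) and for persistently exploring 𝒬-learning under (H), with or without discounting. For absorbing sequences satisfying (L), the final estimates converge. For discounted prediction, a CMAC with a table of errors makes TD(λ) converge in time average on exactly those chains on which any method can.

The theorems give no rates, and apart from theorem S they concern time averages along the trajectory. They do not cover unbounded payoffs, vanishing exploration, or control with $\lambda>0$. It also remains open whether 𝒬-learning with a single set of values can work under (H′), in place of the separate horizons of (10).

## Appendix: Condition (H) and the proof of theorem S

If the state process is stationary, the ergodic theorem gives $\mathbb E\langle1_E(s_t)\rangle=\Pr(s_1\in E)$. This implies (H), since $\langle1_{E_j}(s_t)\rangle$ decreases in $j$.

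If the next state always has density at most $c$ with respect to a fixed finite measure $\nu$, the strong law gives $\langle1_E(s_t)\rangle\le c\,\nu(E)$. So (H) holds for every behavior.

**Condition (H) under (L).** Let $\tau_i$ and $m_i$ be the starting step and length of the $i$th sequence. Given the history before that sequence, $\Pr(m_i>k)\le T(k)$. Successive quantile coupling therefore bounds the $m_i$ by independent, identically distributed, integrable variables with tail $T$. With probability one, $\tau_i=O(i)$ and, for every $J$,

$$\limsup_n\frac1n\sum_{i\le n}(m_i-J)_+\le\sum_{k\ge J}T(k). \tag{11}$$

The first $n$ steps meet at most $n$ sequences. So (11) also bounds the upper density of steps that lie beyond position $J$ in their sequence.

The conditional law of the $j$th pair of a sequence is at most $|\mathcal A|^j\nu_j$. By the strong law,

$$\langle1_E(s_t)\rangle\le\sum_{j\le J}|\mathcal A|^j\nu_j(E\times\mathcal A)+\sum_{k\ge J}T(k).$$

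Letting $E$ decrease to the empty set, and then $J\to\infty$, proves (H).

**Convergence on average over sequences.** Fix $j$, and put $\psi(t)=\int|\mathcal Q_t-\mathcal Q^*|\,d\nu_j$. For exploring behavior, the conditional law of the $j$th pair of a sequence is at least $\epsilon^j\nu_j$. Hence $\epsilon^j\psi(\tau_i)$ is at most the conditional expectation of

$$1[m_i\ge j]\,|\mathcal Q_{\tau_i}-\mathcal Q^*|(y_{\tau_i+j-1}).$$

The estimates change uniformly by $o(1)$ over $j$ steps. Theorem K, the bound $\tau_i=O(i)$ and the strong law therefore give

$$\frac1n\sum_{i\le n}\psi(\tau_i)\to0. \tag{12}$$

**The estimates change slowly.** For a pair $y$, let $C^t(y)$ be its leaf at step $t$, and let $K_t(y)$ be that leaf's count after the step. A leaf cannot be split until it is visited. So the $i$th sequence increases the count for $y$ with conditional probability at least $\epsilon^j\nu_j(C^{\tau_i}(y))$.

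By Lévy's extension of the Borel–Cantelli lemma (Williams, 1991), the partial sums of these probabilities are bounded by a finite random multiple of one plus the count. The leaves are nested and $\tau_i=O(i)$. Thus, with probability one,

$$M(y):=\sup_t\frac{t\,\nu_j(C^t(y))}{1+K_t(y)}<\infty.$$

By Fubini's theorem, with probability one this holds for $\nu_j$-almost every $y$.

Fix such a trajectory, and put $Z_M=\{y:M(y)\le M\}$. If $C_t$ meets $Z_M$, then $\nu_j(C_t)/k_t\le2M/t$. Since $\alpha_k=1/k$, rule (3) gives

$$\int_{Z_M}|\mathcal Q_{t+1}-\mathcal Q_t|\,d\nu_j\le\sum_{u\le t}\lambda^{t-u}\frac{2M}{u}=O(1/t).$$

So $\psi_M(t)=\int_{Z_M}|\mathcal Q_t-\mathcal Q^*|\,d\nu_j$ has increments of order $1/t$.

**Removing the average.** Suppose that $\psi_M(t)>\eta$ for infinitely many $t$. For some $c>0$ and all large such $t$, we then have $\psi_M>\eta/2$ throughout $[t,(1+c)t]$.

Choose $J$ so that the bound in (11) is below $c/(2+2c)$. For large $t$, that interval then contains at least $ct/(3J)$ starts of sequences. Their indices are at most $(1+c)t$, which contradicts (12).

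Hence $\psi_M(t)\to0$. Since $\psi\le\psi_M+\nu_j(Z_M^c)$, letting $M\to\infty$ gives $\psi(t)\to0$.

**The greedy policy.** At a state $s$, a greedy action loses at most $2\max_a|\mathcal Q_t-\mathcal Q^*|(s,a)$ in optimal action value. Telescoping Bellman's equation over the first $J$ steps of a sequence bounds the greedy policy's loss from $\mu$ by

$$2\sum_{j\le J}|\mathcal A|^j\int|\mathcal Q_t-\mathcal Q^*|\,d\nu_j+T(J).$$

Letting $t\to\infty$ and then $J\to\infty$ completes the proof. ∎

## Notes

1. The features may be switched on one at a time, so that only finitely many are in use at any step. Each comparison in lemma 5 involves finitely many features, and is unaffected by finitely many initial steps.
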